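# Surviving Agents in Interior Point Training of Modular Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior-point training of a modular neural network keeps every agent in use by means of a barrier, and then lets the barrier fade. This paper asks how many agents are still in use at the end. For mean estimation ($k$-means), the answer is governed by the barrier's self-concordance parameter. Suppose this parameter is $\rho$ times the number of assignment variables. We give a barrier that preserves at least $\min(M,\lfloor 2\rho\rfloor+2)$ of the $M$ agents on generic data in any dimension, and all of them in dimension at most $2\rho$. For large training sets, no logarithmically homogeneous barrier that treats agents separately and samples symmetrically can guarantee more. The usual logarithmic barrier guarantees four agents. On an open set of data, every sufficiently slow run with that barrier which keeps returning to local minima ends with exactly four. When the agents also fit linear models, the guarantee is exactly two, whatever the parameter.

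**Keywords:** modular neural networks, interior-point methods, self-concordant barriers, dead experts, $k$-means

## 1 Introduction

A modular neural network [4] divides its training samples among $M$ agents, each of which fits a simple model to its share. An agent that receives no share is *dead*. The hybrid interior point (HIP) algorithm of Szymanski, Lemmon and Bett [5] [11] appears to be protected against this outcome, since its logarithmic barrier gives every agent part of every sample. Its analysis depends on the protection lasting. The convergence bounds in [11, Theorems 7–11] involve a constant $\beta_{max}$, the largest reciprocal share along the central path, which is treated as finite. The weight of the barrier, however, tends to zero. How many agents does a barrier keep alive in that limit?

General barrier theory does not say. It describes the path near well-behaved minimizers [3] [12], or shows that approximate second-order stationary points can be reached [1]. A network with dead agents can be a true local minimizer, so such conditions do not exclude it. For entropy regularization, Rose [9] describes how clusters split. Felix Arredondo et al. [2] prove that nondegenerate $k$-means fixed points persist at low temperature, and observe experimentally that soft assignments keep a codebook in use. Liu et al. [6] show that a standard load-balancing loss approaches its infimum with about half of the experts unused. None of these works bounds the number of survivors at the end of a central path.

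This paper makes two main contributions. The first is an exact trade-off between the number of survivors and the barrier parameter, the quantity that controls the iteration bound of interior-point methods. Each increase of the parameter by the number of variables secures two more agents for mean estimation, and none for general targets. The second is a proof that slow path following does not prevent the loss of agents.

Several ingredients have precedents. Excluding a stable equilibrium by taking the trace of a Hessian is Earnshaw's argument, which was applied to neural networks in [8]. Covariance tests for the stability of cluster centers appear in [9] and, for fuzzy clustering, in [13]. The term we add to the barrier has the form of a Dirichlet prior on mixing weights. Rousseau and Mengersen [10] showed that such a prior empties or duplicates superfluous components according to whether its parameter is below or above half the dimension. Their result concerns posteriors as the sample size grows. Ours concerns all local minimizers for a fixed training set, includes a count that does not depend on dimension, and identifies an optimal barrier.

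Section 2 states the training problems, and section 3 introduces barriers and central paths. Section 4 presents the results. Section 5 describes the extremal training sets, and section 6 discusses the scope of the results. All theorems are proved in appendix A.

## 2 Modular Neural Networks

A training set consists of $N$ pairs $(z_j,y_j)\in\mathbb R^R\times\mathbb R$ with distinct inputs. We assume $2\le M\le N$. Agent $m$ has parameters $\theta_m=(\omega_m,\phi_m)\in\mathbb R^R\times\mathbb R^R$, and $\Theta=(\theta_1,\dots,\theta_M)$. Its share of sample $j$ is $Q_{mj}$, and $Q_m=(Q_{m1},\dots,Q_{mN})$. There are $n=MN$ such shares. Up to a factor $1/N$, the training problem of [11] is the following.

**Problem 1.** *Minimize $\sum_{m,j}Q_{mj}d_j(\theta_m)$ subject to $Q\ge0$ and $\sum_mQ_{mj}=1$ for all $j$, where*
$$d_j(\theta)=\|z_j-\omega\|^2+(y_j-\phi^Tz_j)^2.$$

If the outputs vanish, the second term is zero after any minimization over $\phi$. What remains is mean estimation, the task on which [11] compares HIP with expectation-maximization.

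**Problem 2.** *Solve Problem 1 with $\theta=\omega$ and $d_j(\omega)=\|z_j-\omega\|^2$.*

The *load* of agent $m$ is $s_m=\sum_jQ_{mj}$. The agent is *alive* if $s_m>0$ and *dead* otherwise. The gate in [11] multiplies an agent's activity by $s_m/N$, so it never selects a dead agent.

Write $\bar z_C$ for the mean input over an index set $C$. A training set is *generic* if
$$(z_i-z_j)^T(\bar z_C-\bar z_{C'})\ne0 \tag{1}$$
for all disjoint nonempty $C,C'$ and all distinct $i,j\in C$. This excludes only the zero sets of finitely many nonzero polynomials.

## 3 Interior Point Training

### 3.1 Barriers

A *barrier of strength* $\rho$ is a smooth function $b$ on $(0,\infty)^N$ that has a positive definite Hessian, tends to infinity at the boundary, and satisfies
$$|D^3b(x)[v,v,v]|\le2\,(D^2b(x)[v,v])^{3/2},\qquad b(tx)=b(x)-\rho N\log t .$$
It is *symmetric* if it is invariant under permutations of the coordinates. The sum $\sum_mb(Q_m)$ is a logarithmically homogeneous self-concordant barrier with parameter $\rho n$. For fixed $\Theta$, path following with this sum solves the linear subproblem in $O(\sqrt{\rho n}\log(1/\epsilon))$ steps [7].

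We use the following standard facts [7, Chapter 2]. Put $\psi(x)=-\nabla b(x)$ and $H(x)=\nabla^2b(x)^{-1}$.

- **(B1)** The map $\psi$ is a diffeomorphism of $(0,\infty)^N$ onto itself, homogeneous of degree $-1$. We denote its inverse by $X$.
- **(B2)** $x^T\psi=\rho N$ and $H\psi=x$.
- **(B3)** $H_{jj}\le x_j^2$, because the Dikin ellipsoid lies in the orthant. Also $(\nabla^2b)_{jj}\le\psi_j^2$, because coordinate directions are recession directions.

Since $H_{jj}(\nabla^2b)_{jj}\ge1$, these facts give
$$1\le x_j\psi_j(x)\le\rho N. \tag{2}$$
In particular $\rho\ge1$. For any $\rho\ge1$, define the *load barrier*
$$b_\rho(x)=-\sum_j\log x_j-c\log\sum_jx_j,\qquad c=(\rho-1)N. \tag{3}$$
This is a symmetric barrier of strength $\rho$. Indeed, put $w_j=v_j/x_j$ and $w_0=\sum v_j/\sum x_j$. The second and third derivatives along $v$ are $\sum w_j^2+cw_0^2$ and $-2\sum w_j^3-2cw_0^3$, and $|w_0|\le\max|w_j|\le(\sum w_j^2)^{1/2}$. The HIP algorithm uses $b_1$.

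### 3.2 Central Points and Ends

For a barrier weight $\mu>0$, which is $N/\alpha$ in the notation of [11], let
$$G_\mu(Q,\Theta)=\sum_{m,j}Q_{mj}d_j(\theta_m)+\mu\sum_mb(Q_m),\qquad F_\mu(\Theta)=\min_QG_\mu(Q,\Theta),$$
where $Q$ ranges over the feasible set. The minimizing $Q$ is unique and smooth in $\Theta$. It satisfies
$$d_j(\theta_m)-\lambda_j=\mu\,\psi_j(Q_m) \tag{4}$$
for some multipliers $\lambda_j$, and $\nabla_{\theta_m}F_\mu=\sum_jQ_{mj}\nabla d_j(\theta_m)$.

A *central point* is a local minimizer of $G_\mu$. Equivalently, it is a local minimizer of $F_\mu$ together with its $Q$. An *end* is a limit of central points along a sequence $\mu\to0$. The definition allows the path to jump, as it may in a nonconvex problem.

### 3.3 Following the Path

For Problem 2 with $b_1$, equation (4) reads $Q_{mj}=\mu/(\|z_j-\omega_m\|^2-\lambda_j)$. An exact linear update followed by an exact quadratic update is the map
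$$T_\mu(\omega)_m=\frac1{s_m}\sum_jQ_{mj}z_j .$$
A *$\delta$-run* is a damped and perturbed iteration of this map,
$$\omega^{k+1}=(1-\gamma_k)\omega^k+\gamma_k\big(T_{\mu_k}(\omega^k)+e^k\big),\qquad \|e^k_m\|\le\delta,\qquad 1\le\frac{\mu_k}{\mu_{k+1}}\le1+\delta\gamma_k, \tag{5}$$
with $0<\gamma_k\le1$, $\mu_0\ge1/\delta$ and $\mu_k\to0$. The errors are otherwise arbitrary. They may represent inexact centering or deliberate moves away from saddle points.

A run is *settled* if every interval $[\mu,2\mu]\subset(0,\mu_0]$ contains some $\mu_k$ for which $\omega^k$ is a local minimizer of $F_{\mu_k}$.

## 4 Theoretical results

### 4.1 Survival

The first result shows that a strong enough load barrier bounds $\beta_{max}$ independently of the sample values and of $\mu$.

**Theorem 1 (Appendix A)** *Use $b_\rho$ in Problem 2, and suppose $D=\min(R,M-2)<2\rho$. At every central point, for every $\mu>0$, all loads satisfy*
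$$s_m\ge\frac{1-D/(2\rho)}{2M\sqrt{1+c}}.$$

With a weaker barrier some agents may die. The next result limits the loss in every dimension.

**Theorem 2 (Appendix A)** *Use $b_\rho$ in Problem 2, and suppose an end has a dead agent. Then $R>2\rho$, and at least $2\rho+1$ agents are alive. If the training set is generic, at least $\lfloor2\rho\rfloor+2$ agents are alive.*

### 4.2 Optimality

**Theorem 3 (Appendix A)** *For each $\rho\ge1$ there is an $N_0$ with the following property. Let $N\ge N_0$ and $\min(R,M-2)>2\rho$, and let $b$ be any symmetric barrier of strength $\rho$. On a nonempty open set of training sets, Problem 2 has an end with exactly $\lfloor2\rho\rfloor+2$ live agents.*

Call the least number of live agents, over all ends of all generic training sets, the *guarantee* of a barrier. Theorems 2 and 3 determine the best possible guarantee.

**Corollary 4** *For Problem 2 with $N\ge N_0$, the largest guarantee of a symmetric barrier of strength $\rho$ is*
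$$\begin{cases}M&\text{if }\min(R,M-2)\le2\rho,\\ \lfloor2\rho\rfloor+2&\text{otherwise.}\end{cases}$$
*The load barrier attains it.*

For $R\ge3$ and $M\ge5$, the HIP barrier therefore guarantees four agents. Protecting all $M$ agents multiplies the iteration bound for the linear subproblem by $\sqrt{\min(R,M-2)/2}$. For general targets, extra strength buys nothing.

**Theorem 5 (Appendix A)** *Use any barrier, of any strength, in Problem 1. Every end has at least two live agents. If $N\ge2R$ and $M\ge3$, then on a nonempty open set of training sets there is an end with exactly two.*

### 4.3 Slow path following

The preceding results leave open whether a careful algorithm would ever reach the bad ends. The last result shows that it can be forced to.

**Theorem 6 (Appendix A)** *Use $b_1$ in Problem 2, and let $R\ge3$, $M\ge5$ and $\kappa>1$. There are a $\delta>0$ and a nonempty open set of training sets on which the following hold.*

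1. *Settled $\delta$-runs exist from every starting point.*
2. *In every settled $\delta$-run that starts with all agents within distance 1 of the sample mean, the loads of exactly $M-4$ agents tend to zero.*
3. *The training error of each such run stays above $\kappa$ times the global minimum.*

In particular, $\beta_{max}=\infty$ along all of these runs.

## 5 Examples

A dying agent continues to move, because the quadratic update divides by its load. The examples work by confining this motion.

Partition the samples into $C_1,\dots,C_L$, and write $l(j)$ for the part containing $j$. Suppose each $\sum_{j\in C_l}d_j$ has a unique minimizer $\theta_l^\circ$. Define the *gaps* $g_j(\theta)=d_j(\theta)-d_j(\theta^\circ_{l(j)})$, and suppose $g_j(\theta_l^\circ)>0$ for $l\ne l(j)$. Where all gaps are positive, put
$$V(\theta)=\sum_jX_j(g(\theta))\,\nabla d_j(\theta).$$
For $b_1$, this field is the gradient of $\sum_j\log g_j$.

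A *trap* is a compact convex body $\mathcal B$ on which all gaps are positive, such that every $\theta\in\partial\mathcal B$ has some $\theta'\in\mathcal B$ with $V(\theta)^T(\theta'-\theta)<0$.

**Lemma 7 (Appendix A)** *If there is a trap, then for each $M>L$ there is an end with exactly $L$ live agents.*

By compactness, a trap persists under small changes in the data. The examples below contain repeated samples, which such a change separates.

### 5.1 Means at the vertices of a simplex

Let $K=\lfloor2\rho\rfloor+2$, and write $N=n_1+\dots+n_K$ with parts as equal as possible. Place $n_l$ samples at a unit vector $u_l\in\mathbb R^{K-1}$. The vectors are chosen so that $\sum n_lu_l=0$ and so that they approach a regular simplex as $N\to\infty$. To obtain them, take a regular simplex with vertices $v_l$, and use the directions to the $v_l$ from the point $w$ minimizing $\sum n_l\|v_l-w\|$. A small ball about the origin is a trap, which gives Theorem 3.

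### 5.2 Two linear models

Let $C_2$ consist of the $R$ samples $(Ze_i,0)$, where the $e_i$ are the coordinate vectors. Let $C_1$ consist of the samples $(\eta e_i,1)$, $i=1,\dots,R$, repeated to bring the total to $N$. For large $Z$ and small $\eta>0$, the cube $[-1,1]^{2R}$ is a trap. This gives the second half of Theorem 5.

### 5.3 A tetrahedron with outliers

Let $u_1,\dots,u_4$ be unit vectors with $u_i^Tu_l=-1/3$ for $i\ne l$. For a large integer $\Lambda$, put $D_i=\Lambda^{10-2i}$. Take $MD_1$ copies of each vertex $u_i$ and $D_1/D_i$ copies of each outlier $D_iu_i$.

As $\mu$ decreases, each outlier in turn draws a single agent away from the center. These four agents later take over the vertices, and all the others remain trapped at the center. This gives Theorem 6.

## 6 Discussion

The barrier parameter is usually regarded only as a cost. In mean estimation it also determines how many agents can be protected, and the load barrier makes the best use of it. In the full linear Gaussian model, no barrier in the class guarantees a third agent.

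The results have three limits. First, survival does not imply a small error. For instance, the theorems do not prevent several agents from sharing one isolated sample. Second, Theorems 1 and 2 concern local minimizers, and no bound is claimed on the time needed to find one. Third, Theorem 3 covers sums of one symmetric barrier per agent. Whether a barrier that couples different agents can do better is left open.

## A Appendix

### A.1 Survival proofs

**Lemma 8** *Let $c\ge0$. Let $p_l>0$ sum to 1, and let $n_l>0$ sum to $N$. Suppose vectors $\zeta_l$ satisfy $\sum p_l\zeta_l=0$ and $\|\zeta_l\|^2\ge c+n_l/p_l$. Then for every vector $\xi$,*
$$\sum_l\frac{p_l^2}{n_l}\|\zeta_l-c\xi\|^2+c\|\xi\|^2\ge1+\frac cN .$$
*If equality holds and the $\zeta_l$ span at least two dimensions, then $c\xi=0$ and $\|\zeta_l\|^2=c+n_l/p_l$ for all $l$.*

**Proof:** Put $u=c\|\xi\|^2$. By Cauchy–Schwarz, the sum over $l$ is at least $\|\sum p_l(\zeta_l-c\xi)\|^2/N=cu/N$. This gives strict inequality when $u>1$.

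When $u\le1$, use the identity
$$\|\zeta-c\xi\|^2=c(1-\zeta^T\xi)^2+(1-u)(\|\zeta\|^2-c)+c\big(\|\zeta\|^2\|\xi\|^2-(\zeta^T\xi)^2\big).$$
Sum it over $\zeta=\zeta_l$ with weights $p_l^2/n_l$. The first terms contribute at least $(c/N)(\sum p_l(1-\zeta_l^T\xi))^2=c/N$. The second terms contribute at least $1-u$, and the third terms are nonnegative. Adding $u$ proves the inequality.

At equality the third terms vanish. If $c\xi\ne0$, every $\zeta_l$ would then be parallel to $\xi$. Hence $c\xi=0$ and $u=0$, and equality in the second terms gives the last claim. □

**Lemma 9** *Use $b_\rho$ in Problem 2. At a central point, suppose agent $m$ has load $s<1/M$. For each $j$ choose an agent $l(j)$ with $Q_{l(j)j}\ge1/M$, and let $L$ be the number of agents chosen. Then $L\le M-1$, and with $\varepsilon=(1+c)M^2s^2$,*
$$2\rho(1-Ms)\le(1+\varepsilon)\min(R,L-1).$$

**Proof:** Agent $m$ is never chosen, so $L\le M-1$. Place the origin at $\omega_m$, and put $\pi_j=Q_{mj}/s$ and $\sigma=\mu/s$. Stationarity in $\omega_m$ gives
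$$\sum_j\pi_jz_j=0. \tag{6}$$
We have $\mu\psi_j(Q_m)=\sigma(c+1/\pi_j)$ and $0<\psi_j(Q_{l(j)})\le M(1+c)\le M(c+1/\pi_j)$. Subtracting two instances of (4) therefore gives
$$\sigma(1-Ms)\Big(c+\frac1{\pi_j}\Big)\le\|z_j\|^2-\|z_j-\omega_{l(j)}\|^2\le\sigma\Big(c+\frac1{\pi_j}\Big). \tag{7}$$

Consider the feasible direction that changes $\omega_m$ by $h$, each $Q_{mj}$ by $sv_j$, and each $Q_{l(j)j}$ by $-sv_j$. The second derivative of the chosen agents' barriers is at most $\varepsilon(\sum|v_j|)^2\le\varepsilon\sum v_j^2/\pi_j^2$. The second derivative of $G_\mu$ is nonnegative. Dividing it by $s$, we obtain
$$2\|h\|^2-4\sum_jv_jz_j^Th+(1+\varepsilon)\sigma\Big[\sum_j\frac{v_j^2}{\pi_j^2}+c\Big(\sum_jv_j\Big)^2\Big]\ge0. \tag{8}$$

Writing $-cS^2=\min_t(ct^2-2ctS)$ and exchanging the minimum and maximum gives, for any $a\in\mathbb R^N$,
$$\max_v\Big[2a^Tv-\sum_j\frac{v_j^2}{\pi_j^2}-c\Big(\sum_jv_j\Big)^2\Big]=\min_t\Big[\sum_j\pi_j^2(a_j-ct)^2+ct^2\Big].$$
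By (8), this quantity is at most $(1+\varepsilon)\sigma\|h\|^2/2$ when $a_j=z_j^Th$. Let $W$ be a subspace with orthogonal projector $P$. Summing over an orthonormal basis of $W$ yields a vector $\xi\in W$ with
$$\sum_j\pi_j^2\|Pz_j-c\xi\|^2+c\|\xi\|^2\le\tfrac12(1+\varepsilon)\sigma\dim W. \tag{9}$$

It remains to choose $W$. For each chosen agent $l$, put
$$C_l=\{j:l(j)=l\},\qquad n_l=|C_l|,\qquad p_l=\sum_{C_l}\pi_j,\qquad \zeta_l=\frac1{p_l}\sum_{C_l}\pi_jz_j .$$
Let $W$ be the span of the $\zeta_l$. By (6), $\sum p_l\zeta_l=0$, so $\dim W\le\min(R,L-1)$.

The function $z\mapsto\|z\|^2-\|z-\omega_l\|^2$ is affine. Averaging (7) over $C_l$ with weights $\pi_j/p_l$ gives
$$\|\zeta_l\|^2-\|\zeta_l-\omega_l\|^2\ge\sigma(1-Ms)(c+n_l/p_l). \tag{10}$$
Cauchy–Schwarz gives
$$\sum_{j\in C_l}\pi_j^2\|Pz_j-c\xi\|^2\ge\frac{p_l^2}{n_l}\|\zeta_l-c\xi\|^2. \tag{11}$$
By (10), (11) and a rescaled Lemma 8, the left side of (9) is at least $\sigma(1-Ms)(1+c/N)=\sigma(1-Ms)\rho$. □

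**Proof of Theorem 1:** The claim is immediate if $s_m\ge1/M$. Otherwise put $t=Ms_m\sqrt{1+c}$. Lemma 9 gives $1-D/(2\rho)\le t+t^2$. The left side is at most 1, so $t\ge\frac12(1-D/(2\rho))$. □

**Proof of Theorem 2:** Take central points converging to the end, and let $m$ be a dead agent. Use the notation of Lemma 9, and pass to a subsequence on which $l(\cdot)$ is fixed and $\pi$ converges. The $L$ chosen agents are alive, and $s,\varepsilon\to0$.

We first show that the limit does not degenerate. In (8), take $h=z_j$ and minimize over $v$ supported on coordinate $j$. This gives
$$\|z_j\|^2\le\tfrac12(1+\varepsilon)\sigma(c+\pi_j^{-2}).$$
Together with (7), this rules out $\pi_j\to1$. Hence at least two of the $\pi_j$ have positive limits, and the corresponding inputs lie within $O(\sqrt\sigma)$ of $\omega_m$. The inputs are distinct, so $\sigma$ is bounded away from zero. The middle term of (7) is bounded, so $\sigma$ is bounded above and every $\pi_j$ is bounded away from zero.

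Pass to the limit along a further subsequence, and rescale lengths so that $\sigma=1$. Relations (6)–(8) now hold with $s=\varepsilon=0$. Repeating the derivation of (9)–(11) for the limiting quantities gives
$$2\rho\le\dim W\le\min(R,L-1).$$
Thus $L\ge2\rho+1$. If $\dim W>2\rho$, all the claims follow.

Suppose instead that $\dim W=2\rho$, which is at least 2. Then equality holds in Lemma 8 and in (11). Put $\bar\pi_l=p_l/n_l$. Lemma 8 and (10) give
$$c\xi=0,\qquad \omega_l=\zeta_l\in W,\qquad \|\omega_l\|^2=c+1/\bar\pi_l .$$
Equality in (11) gives $\pi_jPz_j=\bar\pi_l\omega_l$ for $j\in C_l$. Substituting into (7), which is now an equation, we find
$$\Big(\frac{2\bar\pi_l}{\pi_j}-1\Big)\Big(c+\frac1{\bar\pi_l}\Big)=c+\frac1{\pi_j}.$$
This simplifies to $(1+2c\bar\pi_l)(1/\pi_j-1/\bar\pi_l)=0$. Hence $\pi_j=\bar\pi_l$, so $\omega_l=\bar z_{C_l}$ and $Pz_j=\omega_l$ on $C_l$.

Since $L<N$, some $C_l$ contains two samples $i\ne j$. The nonzero vector $z_i-z_j$ is orthogonal to $W$, so $R>2\rho$. It is in particular orthogonal to $\bar z_{C_l}-\bar z_{C_{l'}}$ for any other chosen agent $l'$. This violates (1), so the case $\dim W=2\rho$ does not occur for generic data. □

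### A.2 Optimality proofs

**Proof of Lemma 7:** Choose small closed balls $\mathcal B_l$ about the points $\theta_l^\circ$, and let
$$\mathcal K=\mathcal B_1\times\dots\times\mathcal B_L\times\mathcal B^{M-L}.$$
If the balls are small enough, agent $l(j)$ has strictly the least cost for sample $j$ throughout $\mathcal K$. Let $\Theta$ minimize $F_\mu$ over $\mathcal K$.

As $\mu\to0$, the function $F_\mu$ converges uniformly on $\mathcal K$ to $\sum_jd_j(\theta_{l(j)})$. Hence $\theta_l\to\theta_l^\circ$ for $l\le L$. Each sample has a share of at least $1/M$ with some agent, so (2) and (4) give
$$0<\min_md_j(\theta_m)-\lambda_j\le\mu\rho NM .$$
It follows that $\lambda_j\to d_j(\theta^\circ_{l(j)})$, and that $Q_{mj}=O(\mu)$ for $m\ne l(j)$.

For $m>L$, equation (4) and (B1) give $Q_m=\mu X(d(\theta_m)-\lambda)$. Therefore
$$\nabla_{\theta_m}F_\mu=\mu\,(V(\theta_m)+o(1)).$$
By compactness, $\min_{\theta'\in\mathcal B}V(\theta)^T(\theta'-\theta)$ is bounded above by a negative constant on $\partial\mathcal B$. So for small $\mu$ no $\theta_m$ lies on $\partial\mathcal B$. The minimizer is then interior to $\mathcal K$, and hence is a central point. At any limit of these points, exactly the first $L$ agents are alive. □

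**Proof of Theorem 3:** The hypotheses give $R\ge K-1$ and $M>K$. Use the data of section 5.1, with one part for each $u_l$. Then $g_j(\omega)=\|z_j-\omega\|^2$, so $g(0)=\mathbf 1$. Symmetry and (B2) give $X(\mathbf 1)=\rho\mathbf 1$, and therefore $V(0)=-2\rho\sum z_j=0$.

By symmetry, $H=H(\rho\mathbf 1)$ acts on $\mathbf 1^\perp$ as multiplication by a scalar $a$. By (B2), $H\mathbf 1=\rho\mathbf 1$. Thus (B3) gives $a(1-1/N)+\rho/N\le\rho^2$, that is,
$$a\le\rho\,\frac{\rho N-1}{N-1}.$$
The derivative of $X$ at $\mathbf 1$ is $-H$. Since $\sum z_j=0$, the derivative of $V$ at the origin is
$$2\rho N I-4a\sum_jz_jz_j^T\ \succeq\ 2\rho N\Big(1-\frac{2\rho+o(1)}{K-1}\Big)I .$$
Here $o(1)$ tends to zero as $N\to\infty$, uniformly in $b$. As $K-1>2\rho$, this matrix is positive definite for $N\ge N_0(\rho)$. Then $V(\omega)^T\omega>0$ on a small sphere about the origin, so the enclosed ball is a trap. Apply Lemma 7. □

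**Proof of Theorem 5:** Suppose only agent 1 is alive at some end. Along the approximating central points, $Q_1\to\mathbf 1$ and $q=Q_2\to0$. Put
$$h=\theta_2-\theta_1,\qquad \Delta_j=d_j(\theta_2)-d_j(\theta_1),\qquad a_j=\tfrac12h^T\nabla^2d_j\,h .$$
Since $d_j$ is quadratic, $\nabla d_j(\theta_2)^Th=\Delta_j+a_j$. By (4) and (B2), $\sum q_j\Delta_j=\mu\rho N+o(\mu)$.

Move $\theta_2$ in direction $h$, $Q_2$ in direction $-q$, and $Q_1$ in direction $q$. By (B2), $q^T\nabla^2b(q)q=\rho N$. The second derivative of $G_\mu$ is therefore
$$2\sum q_ja_j-2\sum q_j(\Delta_j+a_j)+\mu\rho N+\mu\,q^T\nabla^2b(Q_1)q=-\mu\rho N+o(\mu).$$
This is negative for small $\mu$, which contradicts local minimality.

For the second claim, use the data of section 5.2. The two fits are unique, with $\phi_1^\circ=\mathbf 1/\eta$ and $\phi_2^\circ=0$. For small $\eta$, each sample strictly prefers its own fit. On the cube $[-1,1]^{2R}$, for large $Z$ and small $\eta$, the gaps satisfy
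$$\tfrac12\le g_j\le R+2\quad(j\in C_1),\qquad \frac{Z^2}{2R}\le g_j\le3Z^2\quad(j\in C_2).$$
The second estimate holds because the gap of $(Ze_i,0)$ is $Z^2(1/R+\phi_i^2)+O(Z)$. By (2), the weights $x_j=X_j(g)$ lie between $1/g_j$ and $\rho N/g_j$.

On the face $\omega_i=\pm1$, half the outward component of $V$ is
$$\sum_jx_j(1\mp z_{ji})\ge\frac{1-\eta}{R+2}-\frac{2R\rho N}{Z}.$$
On the face $\phi_i=\pm1$, it is
$$\pm\sum_jx_jz_{ji}(\phi^Tz_j-y_j)\ge\frac13-2\rho N^2\eta .$$
Both bounds are positive for large $Z$ and small $\eta$. The cube is thus a trap, and Lemma 7 applies. □

### A.3 Path following proofs

Throughout this subsection the barrier is $b_1$. The vectors $u_1,\dots,u_4$ are those of section 5.3, and we set $u_m=0$ for $m>4$. Write $Q_m(z)$ for the share that agent $m$ would receive of a sample at $z$. In the later part of a run the outliers act as constant forces, and $T_\mu$ will be close to the map
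$$\tilde T_\mu(\omega)_m=\frac{\sum_{i=1}^4Q_m(u_i)u_i+u_m/M}{\sum_{i=1}^4Q_m(u_i)} .$$

Let $J$ be the Jacobian of $T_\mu$ at a fixed point, and let $S=\mathrm{diag}(s_mI)$. Differentiating $Q_{mj}=\mu/(\|z_j-\omega_m\|^2-\lambda_j)$ subject to $\sum_mQ_{mj}=1$ shows that $SJ$ is the symmetric matrix of the quadratic form
$$E(h)=\frac2\mu\sum_j\min_{x_j\in\mathbb R}\sum_mQ_{mj}^2\big((z_j-\omega_m)^Th_m-x_j\big)^2. \tag{12}$$
The same holds for $\tilde T_\mu$, with the four vertices as the samples. Hence the eigenvalues of $J$ lie in $[0,1)$ if $E(h)<\sum s_m\|h_m\|^2$ for all $h\ne0$. Also, $\nabla F_\mu=2S(\omega-T_\mu(\omega))$. A local minimizer of $F_\mu$ is therefore a fixed point of $T_\mu$ at which $E(h)\le\sum s_m\|h_m\|^2$.

**Lemma 10** *Let $M\ge5$ and $\tau=\mu/(1+\mu)$. The maps $\tilde T_\mu$ have fixed points $\omega^*_m=r(\tau)u_m$, where $r:[0,1]\to[1/4,5/4]$ is smooth. Near this curve, $\tilde T$ extends smoothly to $\tau\in[0,1]$. Along it, the Jacobian has spectral radius less than 1.*

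**Proof:** Let $0<\mu<\infty$ and $\omega_m=ru_m$ with $r\in[1/4,5/4]$. Call agents $1,\dots,4$ the *leaders*. A vertex gives a share $p=\mu/A$ to its own leader, $q=\mu/B$ to each other leader, and $t=\mu/\Gamma$ to each central agent. Here $A>0$ and
$$B=A+8r/3,\qquad\Gamma=A+2r-r^2,\qquad p+3q+(M-4)t=1.$$
Thus $q<t<p$ and $q<1/M$. The map $\tilde T_\mu$ preserves the symmetric family, and the fixed point equation is
$$(r-1)p+(3r+1)q=1/M. \tag{13}$$

At $r=1/4$, the left side of (13) is less than $q<1/M$. For $1\le r\le5/4$ we have $\Gamma>15/16$ and $B-\Gamma<5/2$, so $t<4q$. At $r=5/4$, the left side therefore exceeds both $(p+3q)/4$ and $t$. It thus exceeds $1/M$, which is a convex combination of the two. So (13) has a solution. We show that every solution is stable.

*Case $r\le1$.* From (13) and $q<1/M$ we get $(1-r)B<3rA=3rB-8r^2$. Hence
$$B>\frac{8r^2}{4r-1}\ge2,\qquad\frac{(1-r)^2}A\le\frac{3r(1-r)}B\le\frac38 .$$
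Moreover $\Gamma>2/3$. For $r\ge1/2$ this follows from $\Gamma>2r-r^2$, and for $r\le1/2$ from $\Gamma=B-r^2-2r/3$.

Bound (12) by taking every $x_j=0$, which separates the agents. Since $\sum u_iu_i^T\preceq\frac43I$, a central agent has coefficient at most $8t/(3\Gamma)$. This is less than its load $4t$. In directions orthogonal to $u_m$, leader $m$ has coefficient at most $8q/(3B)$, which is less than its load $p+3q$.

Along $u_m$, put $w=(r-1/3)^2\le4/9$. The load minus the coefficient is
$$p+3q-\frac{2p(1-r)^2}A-\frac{6q(r+1/3)^2}B\ \ge\ \mu\Big(\frac1{4A}-\frac{3(2w-A)}{B^2}\Big).$$
This is positive because $12A(2w-A)\le12w^2<4<B^2$.

*Case $r=1+y>1$.* Equation (13) gives $yp+4q<1/M$, so $q<1/(4M)$. From $t<4q$ we get $p>1-(4M-13)q$. Consequently $p>13/(4M)$ and $Myp<1-4Mq<p$. In particular $y<1/M$ and $r<6/5$.

For vertex $i$, take $x_i=(u_i-\omega_i)^Th_i$ in (12). This removes the term of leader $i$, and $|x_i|\le y\|h_i\|$. In the other terms use $(a-x)^2\le\frac43a^2+4x^2$. Since $\Gamma>8/9$, a central agent has coefficient at most $32t/(9\Gamma)<4t$. Since $B>8r/3$ and $(r+1/3)^2<2r$, a leader has coefficient at most
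$$\frac{8q(r+1/3)^2}B+\frac{8y^2}\Gamma<6q+\frac9{M^2}<3q+\frac3{4M}+\frac9{5M}<3q+p .$$

The restriction of $\tilde T_\mu$ to the symmetric family thus has slope less than 1 at each fixed point in $[1/4,5/4]$. The fixed point is therefore unique, and it is smooth in $\mu$. By (13), $r\to1/4$ as $\mu\to\infty$, and $r\to1+1/M$ as $\mu\to0$.

Near $\mu=\infty$ the shares are smooth in $1/\mu$, and the limiting map is constant. Near $\mu=0$, leader $i$ is strictly closest to $u_i$, and
$$Q_m(u_i)=\frac{\mu}{\|u_i-\omega_m\|^2-\|u_i-\omega_i\|^2+\mu/Q_i(u_i)}\qquad(m\ne i).$$
By the implicit function theorem, $Q_i(u_i)$ and $Q_m(u_i)/\mu$ extend smoothly to $\mu=0$, and so does $\tilde T$. At $\mu=0$ the leaders' images are constant. Each central agent has a Jacobian block of norm $2/(3(1-M^{-2}))<1$ and does not depend on the other central agents. The spectral radius is thus below 1 at both endpoints, and the implicit function theorem makes $r$ smooth there. □

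**Lemma 11** *For every $\varepsilon>0$ there is an $\eta>0$ with the following property. Suppose a sequence obeys (5) with $\tilde T$ in place of $T$ and $\eta$ in place of $\delta$. Once it is within $\eta$ of $\omega^*(\tau_k)$, it remains within $\varepsilon$ of $\omega^*(\tau_k)$.*

**Proof:** Let $J_\tau$ be the Jacobian along the curve. By Lemma 10 and compactness, the norms $\|v\|_\tau^2=\sum_{i\ge0}\|J_\tau^iv\|^2$ are uniformly equivalent and Lipschitz in $\tau$. In these norms, $\tilde T$ contracts toward $\omega^*(\tau)$ by a fixed factor $1-a<1$ on a neighborhood of fixed radius.

Since $|\tau_{k+1}-\tau_k|\le\eta\gamma_k$, the distance $x_k=\|\omega^k-\omega^*(\tau_k)\|_{\tau_k}$ satisfies
$$x_{k+1}\le(1-a\gamma_k)x_k+C\eta\gamma_k$$
in that neighborhood, for some constant $C$. By induction, it never exceeds the larger of its initial value and $C\eta/a$. □

**Proof of Theorem 6:** Use the data of section 5.3, with each sample moved by less than $\delta=\Lambda^{-8}$. Below, $o(1)$ refers to $\Lambda\to\infty$ with $M$ and $R$ fixed. It is uniform over these training sets and over all runs.

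*Existence of settled runs.* Fix $\mu$ and take $\gamma_k=1$. The set of points reachable from a given start in finitely many steps is bounded. Let $\omega^\circ$ minimize $F_\mu$ over its closure. By continuity of $T_\mu$, every point within $\delta/2$ of $T_\mu(\omega^\circ)$ is reachable. Alternating minimization does not increase $F_\mu$, so $F_\mu(T_\mu(\omega^\circ))\le F_\mu(\omega^\circ)$. Hence $T_\mu(\omega^\circ)$ is a reachable local minimizer. Go there, divide $\mu$ by $1+\delta$, and repeat.

*Selection of four leaders.* Consider any settled run with the stated start. For $i=1,\dots,4$, choose a time $k_i$ at which the run is at a local minimizer and $\mu_{k_i}\in[D_i/\Lambda,2D_i/\Lambda]$. Put $k_0=0$ and $P_{mi}=Q_m(D_iu_i)$.

While $\mu\ge\Lambda$ and all $\|\omega_m\|\le2$, every vertex sample gives each agent a share $1/M+o(1)$. Therefore
$$T_\mu(\omega)_m=\tfrac14\sum_{i=1}^4P_{mi}u_i+o(1). \tag{14}$$
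In particular, the bound $\|\omega_m\|\le2$ persists up to time $k_4$.

We claim that, after relabeling the agents, the following hold for $k_{i-1}\le k\le k_i$ and every $l<i$:

- **(a)** $u_l^T(\omega_l-\omega_m)\ge1/20$ for all $m\ne l$;
- **(b)** $\max_{m\ge i}u_i^T(\omega_m-\omega_l)\ge1/20$.

Both are vacuous for $i=1$. Suppose they hold at some time in the $i$th interval. For $l>i$ we have $\mu\ge\Lambda D_l$, so $P_{ml}=1/M+o(1)$. For $l<i$ we have $\mu\le2D_l/\Lambda$, so (a) gives $P_{ll}=1-o(1)$. Thus (14) becomes
$$T_m=\tfrac14\big(\mathbf 1_{m<i}\,u_m+P_{mi}u_i\big)+w_i+o(1),\qquad w_i=\frac1{4M}\sum_{l>i}u_l. \tag{15}$$

It follows that $u_l^T(T_l-T_m)\ge1/6-o(1)$ for $l<i$ and $m\ne l$. Let $m^*\ge i$ maximize $u_i^T\omega_m$. By (b), agent $m^*$ is closer to $D_iu_i$ than any agent $l<i$, so $P_{m^*i}\ge P_{li}$. Then (15) gives $u_i^T(T_{m^*}-T_l)\ge1/12-o(1)$. Since (5) takes a convex combination, (a) and (b) hold at the next step.

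At time $k_i$, let $m$ have the largest share $P=P_{mi}\ge1/M$. By (b), $m\ge i$. Apply $E(h)\le\sum s_m\|h_m\|^2$ with $h_m=u_i$ and all other components zero. In (12), keep only the copies of the $i$th outlier. The squares of the other agents' shares sum to at least $(1-P)^2/M$, so
$$\frac2\mu\cdot\frac{D_1}{D_i}\,(D_i-3)^2\,\frac{(1-P)^2-o(1)}{M^3}\le N\le5MD_1 .$$
Since $\mu\le2D_i/\Lambda$, this forces $P=1-o(1)$. Relabel this agent as $i$.

At time $k_i$ the run is at a fixed point, so (15) gives $\omega_m=\frac14\mathbf 1_{m\le i}\,u_m+w_i+o(1)$. For $i<4$ this establishes (a) and (b) at the start of the next interval, which proves the claim. For $i=4$ it gives $\omega_m=u_m/4+o(1)$. Since $\mu_{k_4}\ge\Lambda$, the run is then within $o(1)$ of $\omega^*(\tau_{k_4})$.

*Confinement.* Fix $\varepsilon$ so small that within $\varepsilon$ of $\omega^*(\tau)$ all $\|\omega_m\|\le2$, and
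$$u_i^T(\omega_i-\omega_m)\ge\tfrac18,\qquad\|u_i-\omega_m\|^2-\|u_i-\omega_i\|^2\ge\tfrac14\qquad(i\le4,\ m\ne i). \tag{16}$$
This is possible because $r\ge1/4$ and $2r-r^2\ge7/16$. We show that $T_\mu=\tilde T_\mu+o(1)$ in this region, uniformly for $\mu\le2\Lambda$.

Divide the numerator and denominator of $T_\mu(\omega)_m$ by $MD_1$, and for $m>4$ also by $\tau$. As in Lemma 10, the vertex contributions are continuous in the sample positions, in $\omega$, and in $\tau\in[0,1]$. Their denominators are bounded away from zero.

By (16), a copy of the $i$th outlier gives each agent $m\ne i$ a share of at most $5\mu/D_i\le15\tau/\Lambda$. The outliers therefore add $u_m/M+o(1)$ to the numerator and $o(1)$ to the denominator. This proves the estimate.

For large $\Lambda$, the difference between $T_\mu$ and $\tilde T_\mu$ can be absorbed into the errors allowed by Lemma 11. By induction, the run satisfies (16) for all $k\ge k_4$. Every sample then gives each agent $m>4$ a share $O(\mu_k)$, so these $M-4$ loads tend to zero. Each leader's share of its own vertex tends to 1.

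Finally, all agents stay in the ball of radius 2, so the farthest outlier alone contributes at least $(D_1-3)^2$ to the error. Placing four agents at the outliers and one at the origin gives an error of at most $2N\le10MD_1$. The ratio exceeds $\kappa$ for large $\Lambda$. □
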